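# Sharp lower bounds for accelerated PMHSS iteration methods for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The accelerated PMHSS (APMHSS) method for $(W+\mathrm iT)x=b$ depends on two parameters $\alpha,\beta$ and a symmetric positive definite matrix $P$. For positive definite $W$ and nonzero positive semidefinite $T$, we determine the least contraction factor of one step over all $P,\alpha,\beta$ and all conjugation-invariant norms. No commutativity is assumed. The minimum depends only on the two extreme eigenvalues of $W^{-1}T$ and is attained by an explicit linear combination $P$ of $W$ and $T$. The second parameter lowers it exactly when the product of these eigenvalues differs from one. We also minimize the modulus of the determinant of the iteration matrix over $P$, which bounds the spectral radius from below. Finally, we find the worst case of the best spectral radius over all pairs with $\kappa^{-1}W\preceq T\preceq\kappa W$. It occurs for a pair of order two, is already achieved with $\alpha=\beta$, and tends to $\sqrt2/2$ as $\kappa\to\infty$.

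**Keywords** Complex symmetric linear system · APMHSS iteration · Optimal parameters · Optimal preconditioner · Lower bound

**Mathematics Subject Classification** 65F10 · 65F08 · 15A42

## 1 Introduction

This paper concerns the linear system
$$Ax=b,\qquad A=W+\mathrm iT,\qquad x,b\in\mathbb C^n,\tag{1.1}$$
in which $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite and $T\ne0$ is positive semidefinite. Implicit time stepping, damped vibrations and distributed control all lead to such systems [2, 4].

Starting from the Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [5], Bai, Benzi and Chen developed the modified HSS method [2] and its preconditioned form PMHSS [3]. With preconditioning matrix $W$ and parameter $1$, the spectral radius of PMHSS is at most $\sqrt2/2$. A second parameter appears in the generalized PMHSS method of Dehghan et al. [8] and in the APMHSS method of Zheng and Ma [12]. Further variants and accelerations can be found in [1, 10, 11].

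Zheng and Ma assume that the preconditioning matrix $P$ commutes with $W$ and $T$. They show that suitable parameters $\beta<\alpha$ reduce an upper bound for the spectral radius, and they leave the optimal parameters open. The closest optimality result known to us is due to Bertolazzi and Frego [6, Lemma 1.1]. For the fixed choice $P=W$ they obtain the bound $\frac{\sqrt{1+\beta^2}}{1+\alpha}\max\{1,\alpha/\beta\}$ and show that its least value is $\sqrt2/2$. These results do not say what a better $P$ could achieve.

We optimize over $P$, $\alpha$ and $\beta$ together, allowing every symmetric positive definite $P$. The difficulty is that $P$, $W$ and $T$ then have no common diagonal form. We obtain three exact answers:

- the least contraction factor in a conjugation-invariant norm, for every system (1.1), with a choice of $P,\alpha,\beta$ that attains it (Corollary 3.1);
- the least modulus of the determinant of the iteration matrix, for every system and given $\alpha,\beta$ (Theorem 3.3);
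- the worst case of the best spectral radius over all systems with $\kappa^{-1}W\preceq T\preceq\kappa W$ (Corollary 3.3).

In particular, no rule for choosing $P,\alpha,\beta$ guarantees a spectral radius bounded by a constant below $\sqrt2/2$ for all systems (1.1).

Section 2 recalls the method and describes the optimal choice. Section 3 contains the proofs, Section 4 evaluates the bounds on examples, and Section 5 concludes.

Throughout, $0\le t_1\le\dots\le t_n$ are the eigenvalues of $W^{-1}T$. We write $\mathrm{sp}(B)$, $\rho(B)$ and $\mathrm{Re}\,B$ for the spectrum, spectral radius and *entrywise* real part of $B$. The symbol $\preceq$ is the semidefinite order, and $x_+=\max\{x,0\}$. A norm on $\mathbb C^n$ is *conjugation-invariant* if $\|\bar x\|=\|x\|$. Examples are $\|Zx\|_q$ for real nonsingular $Z$ and $1\le q\le\infty$, including $\|x\|_W=\|W^{1/2}x\|_2$. Matrix norms are the induced ones.

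## 2 The APMHSS method and its optimal form

**Method 2.1** (The APMHSS iteration method [12]) Choose a symmetric positive definite $P\in\mathbb R^{n\times n}$, numbers $\alpha,\beta>0$ and a vector $x^{(0)}$. For $k=0,1,\dots$, solve
$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=(\alpha P-\mathrm iT)x^{(k)}+b,\\ (\beta P+T)x^{(k+1)}=(\beta P+\mathrm iW)x^{(k+\frac12)}-\mathrm ib.\end{cases}$$

We call any such triple $(P,\alpha,\beta)$ *admissible*. The conditions $PW=WP$ and $PT=TP$ of [12] are not imposed. PMHSS is the case $\alpha=\beta$. The iteration matrix is
$$H=(\beta P+T)^{-1}(\beta P+\mathrm iW)(\alpha P+W)^{-1}(\alpha P-\mathrm iT)=I-M^{-1}A,$$
where
$$M=(\beta-\mathrm i\alpha)^{-1}(\alpha P+W)P^{-1}(\beta P+T).\tag{2.1}$$

Put $\hat W=P^{-1/2}WP^{-1/2}$, $\hat T=P^{-1/2}TP^{-1/2}$ and
$$f(\lambda)=\frac{\beta+\mathrm i\lambda}{\alpha+\lambda},\qquad g(\mu)=\frac{\alpha-\mathrm i\mu}{\beta+\mu}.$$
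With the real matrix $Z=P^{-1/2}(\beta P+T)$ we have
$$\hat H:=ZHZ^{-1}=f(\hat W)g(\hat T).\tag{2.2}$$
We shall use the abbreviations
$$\nu=\alpha/\beta,\qquad \phi=\arctan\nu,\qquad \lambda_0=\beta^2/\alpha,\qquad \mu_0=\alpha^2/\beta,$$
so that $\lambda_0\mu_0=\alpha\beta$ and $\mu_0/\lambda_0=\nu^3$.

The results are expressed through the following continuous symmetric function of $t,\nu\ge0$:
$$m(t,\nu)=\begin{cases}\dfrac{t+\nu}{(1+\sqrt{\nu t})^2},&\text{if }(t-\nu)^2\le2\sqrt{\nu t}\,(1+\nu t),\\[3mm] \dfrac{|t-\nu|}{\sqrt{(1+t^2)(1+\nu^2)}},&\text{otherwise.}\end{cases}\tag{2.3}$$
For given $\alpha,\beta$ we also define
$$s_*(t)=\max\Big\{2\sqrt{\nu t},\ \frac{(t-\nu)^2}{1+\nu t}\Big\},\qquad p(t)=\frac{s_*(t)+\sqrt{s_*(t)^2-4\nu t}}{2\alpha}>0.\tag{2.4}$$

**Method 2.2** (The optimal APMHSS iteration method)

1. Let $\Delta(\nu)=m(t_1,\nu)-m(t_n,\nu)$. Put $\nu_*=t_n^3$ if $\Delta(t_n^3)\le0$, and $\nu_*=t_1^3$ if $\Delta(t_1^3)\ge0$. Otherwise let $\nu_*$ be the zero of $\Delta$ in $(t_1^3,t_n^3)$. Take $\alpha=\nu_*$ and $\beta=1$.
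2. Put $t_-=\min\{t_1,\nu_*^3\}$ and $t_+=\max\{t_n,\nu_*^3\}$. Choose real $\xi,\eta$ with $\xi+\eta t_\pm=p(t_\pm)$.
3. Run Method 2.1 with $P=\xi W+\eta T$.

Both coefficient matrices in this method are linear combinations of $W$ and $T$, so sparsity is preserved. Corollary 3.1 shows that the method is well defined and states in what sense it is optimal.

## 3 Lower bound analysis for the APMHSS method

We begin with the scalar case. For $t\ge0$ and $\lambda>0$, direct multiplication gives
$$z(t,\lambda):=f(\lambda)g(t\lambda)=\frac{s+\mathrm i(\nu-t)}{s+1+\nu t}=1-\frac{(1-\mathrm i\nu)(1+\mathrm it)}{s+1+\nu t},\qquad s=\frac\alpha\lambda+\frac{t\lambda}\beta.\tag{3.1}$$

**Lemma 3.1** *Let $\alpha,\beta>0$.*

(i) *The function $|f|$ decreases strictly on $[0,\lambda_0]$ and increases strictly on $[\lambda_0,\infty)$, and $\log|f|$ is convex on $[0,\lambda_0]$. The same holds for $|g|$ with $\mu_0$. Moreover, $|g(\alpha\beta/\lambda)|=\nu|f(\lambda)|$.*

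(ii) *For $t\ge0$ we have $\min_{\lambda>0}|z(t,\lambda)|=m(t,\nu)>0$, and $\lambda=1/p(t)$ is a minimizer. There is $\zeta_0$ with $|\zeta_0|=1$ such that $\mathrm{Re}(\zeta_0z(t,\lambda))\ge m(t,\nu)$ for all $\lambda>0$.*

(iii) *The function $m(\cdot,\nu)$ decreases strictly on $[0,\nu^3]$ and increases strictly on $[\nu^3,\infty)$. Its minimum is $m_0=|f(\lambda_0)g(\mu_0)|=\nu/(1+\nu^2)$.*

*Proof* (i) The derivative $(\log|f|)'=\frac{\lambda}{\beta^2+\lambda^2}-\frac1{\alpha+\lambda}$ has the sign of $\lambda-\lambda_0$. Where it is nonpositive,
$$(\log|f|)''=\frac{\beta^2-\lambda^2}{(\beta^2+\lambda^2)^2}+\frac1{(\alpha+\lambda)^2}\ge\frac{\beta^2}{(\beta^2+\lambda^2)^2}.$$
Interchanging $\alpha$ and $\beta$ turns $|f|$ into $|g|$. The last identity follows by substitution.

(ii) The variable $s$ in (3.1) ranges over $[2\sqrt{\nu t},\infty)$ if $t>0$, and over $(0,\infty)$ if $t=0$. The derivative of $|z|^2$ with respect to $s$ has the sign of $s(1+\nu t)-(t-\nu)^2$. So the minimum occurs at $s=s_*(t)$, where $|z|$ equals (2.3). The number $p(t)$ is the larger root of
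$$\alpha p^2-s_*(t)p+t/\beta=0,\tag{3.2}$$
and hence $\lambda=1/p(t)$ gives $s=s_*(t)$. By (3.1), the values $z(t,\lambda)$ fill a line segment. If $z_*$ is its point nearest to the origin, we may take $\zeta_0=\bar z_*/|z_*|$.

(iii) Let $t\ne\nu^3$ and let $\lambda$ be a minimizer in (ii). Move along the segment from $(\lambda,t\lambda)$ to $(\lambda_0,\mu_0)$. By (i), $|f|\,|g|$ decreases strictly, while the ratio of the coordinates takes every value between $t$ and $\nu^3$. Thus $m(t',\nu)<m(t,\nu)$ for every such value $t'\neq t$. Finally, $|f(\lambda_0)|=\cos\phi$ and $|g(\mu_0)|=\sin\phi$. □

The first theorem shows that the scalar minimum remains a lower bound without any commutativity.

**Theorem 3.1** *For every admissible triple and every conjugation-invariant norm,*
$$\|H\|\ge\max\{m(t_1,\nu),\,m(t_n,\nu)\}.$$
*The same bound holds for the matrix $AHA^{-1}$, which propagates the residuals.*

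*Proof* Let $t\in\mathrm{sp}(W^{-1}T)$ and $r=m(t,\nu)$, and suppose that $\|H\|<r$. Since $\|\bar H\|=\|H\|$, we have $\|\mathrm{Re}(\zeta H)\|<r$ whenever $|\zeta|=1$. The similarity (2.2) is real, so
$$\rho(\mathrm{Re}(\zeta\hat H))<r\qquad\text{for all }|\zeta|=1.\tag{3.3}$$

We first use (3.3) to locate the spectrum of $\hat W$. For every $\mu\ge0$ we have $\mathrm{Re}((\beta+\mathrm i\alpha)g(\mu))=\alpha$. Therefore $\mathrm{Re}(e^{\mathrm i\phi}g(\hat T))=|g(\mu_0)|I$. Let $\hat Wv=\lambda v$ with real $v\ne0$, and take $\zeta=e^{\mathrm i\phi}|f(\lambda)|/f(\lambda)$. Then
$$v^{\mathsf T}\,\mathrm{Re}(\zeta\hat H)=|f(\lambda)g(\mu_0)|\,v^{\mathsf T}.$$
It follows that
$$\mathrm{sp}(\hat W)\subset J:=\{\lambda>0:\ |f(\lambda)g(\mu_0)|<r\}.$$
By Lemma 3.1(i), $J$ is an interval.

Next take $\zeta_0$ from Lemma 3.1(ii). Since $g(\mu)=-\mathrm i+(\alpha+\mathrm i\beta)/(\beta+\mu)$, there are continuous real functions $a$ and $d$ such that
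$$\mathrm{Re}\big(\zeta_0f(\lambda)g(\mu)\big)=a(\lambda)+\frac{d(\lambda)}{\beta+\mu},\qquad \mathrm{Re}(\zeta_0\hat H)=a(\hat W)+d(\hat W)(\beta I+\hat T)^{-1}.$$
The choice of $\zeta_0$ means that
$$a(\lambda)+\frac{d(\lambda)}{\beta+t\lambda}\ge r\qquad(\lambda>0).\tag{3.4}$$
If $d(\lambda)=0$, then $r\le a(\lambda)=\mathrm{Re}(\zeta_0f(\lambda)g(\mu_0))$, so $\lambda\notin J$. Hence $d$ has a constant sign $\varepsilon\in\{1,-1\}$ on $J$, and $G=\varepsilon d(\hat W)$ is positive definite.

For real $\tau$ consider
$$B(\tau)=G^{-1}\big(\tau I-\mathrm{Re}(\zeta_0\hat H)\big)=G^{-1}(\tau I-a(\hat W))-\varepsilon(\beta I+\hat T)^{-1}.$$
This matrix is real symmetric. It is positive definite for large $\tau$, and it is nonsingular for $\tau\ge r$ by (3.3). Hence $B(r)$ is positive definite. Applying (3.4) to the eigenvalues of $\hat W$, we obtain
$$0\prec B(r)\preceq\varepsilon\big[(\beta I+t\hat W)^{-1}-(\beta I+\hat T)^{-1}\big]=\varepsilon(\beta I+t\hat W)^{-1}(\hat T-t\hat W)(\beta I+\hat T)^{-1}.$$
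The last matrix is singular, which is a contradiction.

For the residuals, note that $AHA^{-1}=MHM^{-1}$. By (2.1), $M$ is a scalar multiple of a real matrix, so $x\mapsto\|Mx\|$ is again conjugation-invariant. □

A linear combination of $W$ and $T$ is enough to attain this bound.

**Theorem 3.2** *Let $\alpha,\beta>0$, and let $[t_-,t_+]\subset[0,\infty)$ contain $\nu^3$ and $\mathrm{sp}(W^{-1}T)$. Let the real affine function $\ell(t)=\xi+\eta t$ satisfy $\ell(t_\pm)=p(t_\pm)$. Then $P=\xi W+\eta T$ is positive definite, and*
$$\rho(H)=\|H\|_W\le r:=\max\{m(t_-,\nu),\,m(t_+,\nu)\}.$$

*Proof* The function $\ell$ is positive on $[t_-,t_+]$, so $P\succ0$. The matrix $W^{1/2}HW^{-1/2}$ is a function of $W^{-1/2}TW^{-1/2}$. It is therefore normal, with eigenvalues $z(t_j,1/\ell(t_j))$.

The points $(1,t)/\ell(t)$ with $t\in[t_-,t_+]$ lie on the segment $\Gamma$ joining the two points $(\lambda_\pm,\mu_\pm)=(1,t_\pm)/p(t_\pm)$. It suffices to prove that $|f(\lambda)g(\mu)|\le r$ on $\Gamma$. At the endpoints this holds by Lemma 3.1(ii).

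For $t>0$, Lemma 3.1(i) places every minimizer of $|f(\lambda)g(t\lambda)|$ between $\lambda_0$ and $\mu_0/t$. For $t=0$ the minimizer is $\lambda_0$. Also $p(t)^2\ge t/(\alpha\beta)$, because $p(t)$ is the larger root of (3.2). Hence
$$\lambda_+\le\lambda_0\le\lambda_-,\qquad \mu_-\le\mu_0\le\mu_+,\qquad \lambda_\pm\mu_\pm\le\alpha\beta.\tag{3.5}$$
Let $(\lambda,\mu)\in\Gamma$. We apply Lemma 3.1(i) in three cases.

(a) If $\lambda\le\lambda_0$ and $\mu\ge\mu_0$, then $|f(\lambda)g(\mu)|\le|f(\lambda_+)g(\mu_+)|\le r$. If $\lambda\ge\lambda_0$ and $\mu\le\mu_0$, we compare with $(\lambda_-,\mu_-)$ in the same way.

(b) The points of $\Gamma$ with $\lambda<\lambda_0$ and $\mu<\mu_0$, if there are any, form a subsegment whose endpoints are covered by (a). On it $\log|f(\lambda)g(\mu)|$ is convex, so the bound holds there too.

(c) Let $\lambda>\lambda_0$ and $\mu>\mu_0$. By (3.5), $\mu_-\le\alpha\beta/\lambda_-\le\mu_0$. Thus $|g(\mu_-)|\ge\nu|f(\lambda_-)|$, which gives $|f(\lambda_-)|^2\le r/\nu$. Similarly, $\lambda_+\le\alpha\beta/\mu_+\le\lambda_0$ gives $|g(\mu_+)|^2\le\nu r$. Therefore $|f(\lambda)g(\mu)|\le|f(\lambda_-)g(\mu_+)|\le r$. □

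**Corollary 3.1** *The minimum of $\|H\|$ over all admissible triples and all conjugation-invariant norms is*
$$R(t_1,t_n)=\max\{m(t_1,\nu_*),\,m(t_n,\nu_*)\}.$$
*Method 2.2 satisfies $\rho(H)=\|H\|_W=R(t_1,t_n)$. Under the restriction $\alpha=\beta$ the minimum is $\max\{m(t_1,1),m(t_n,1)\}$, and this equals $R(t_1,t_n)$ if and only if $t_1t_n=1$.*

*Proof* Fix $\nu$ and apply Theorem 3.2 with $t_-=\min\{t_1,\nu^3\}$ and $t_+=\max\{t_n,\nu^3\}$. By Lemma 3.1(iii), its upper bound equals the lower bound of Theorem 3.1. It remains to minimize over $\nu$.

By the symmetry of $m$, the function $m(t,\cdot)$ decreases strictly up to $t^3$ and increases strictly afterwards. For $t=0$ this follows from $m(0,\nu)=\nu/\sqrt{1+\nu^2}$. So the optimal $\nu$ lies in $[t_1^3,t_n^3]$. On this interval $m(t_1,\cdot)$ increases strictly and $m(t_n,\cdot)$ decreases strictly. Hence $\nu_*$ is well defined and is the unique minimizer. It is positive, since $\Delta(0)<0$ when $t_1=0$.

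Finally, $m(t,1)=m(1/t,1)$ for $t>0$. If $t_1t_n=1$, then $\Delta(1)=0$ and $\nu_*=1$. If $t_1t_n<1$, then $m(t_1,\cdot)$ increases strictly near $1$, and either $t_1=t_n$ or $m(t_1,1)>m(t_n,1)$. A value of $\nu$ slightly below $1$ is then strictly better than $1$. The case $t_1t_n>1$ is symmetric. □

When $P$, $W$ and $T$ are simultaneously diagonalizable by a real congruence, the eigenvalues of $H$ have the form $z(t_j,\lambda_j)$. In that case $\rho(H)\ge R(t_1,t_n)$ as well. For general $P$ the spectral radius can be smaller (Example 4.3), so it needs separate arguments.

The next lemma is a multiplicative form of Rotfel'd's trace inequality for concave functions; see [7, Chapter IV] for the additive inequality. We include a proof.

**Lemma 3.2** *Let $X,Y$ be symmetric positive definite, and let $e^{x_j}$, $e^{y_j}$, $e^{c_j}$ be the eigenvalues of $X$, $Y$, $XY$. For $L\ge0$ put $\chi_L(x)=\min\{x_+,L\}$. Then*
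$$\sum_j\chi_L(c_j)\le\sum_j\chi_L(x_j)+\sum_j\chi_L(y_j).$$

*Proof* Order all eigenvalues decreasingly. Those of $XY$ are monotone in each factor, so we may replace $x_j,y_j$ by their positive parts. Form $X',Y'$ from $X,Y$ by replacing every eigenvalue greater than $e^L$ by $1$. Let $k$ be the total number of replacements, and let $e^{c'_j}\ge1$ be the eigenvalues of $X'Y'$.

A symmetric perturbation of rank $q$ leaves the $(j+q)$th eigenvalue at most equal to the original $j$th eigenvalue. Applying this once for each factor gives $c_{j+k}\le c_j'$ whenever $j+k\le n$. Hence
$$\sum_j\chi_L(c_j)\le kL+\sum_jc'_j=kL+\log\det X'+\log\det Y',$$
which is the asserted right-hand side. □

**Theorem 3.3** *For all $\alpha,\beta>0$,*
$$\min_{P\succ0}|\det H|=\prod_{j=1}^nm(t_j,\nu).$$

*Proof* The matrix $P=W\,p(W^{-1}T)$ gives equality. For the lower bound we may assume $T\succ0$, by continuity. Put
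$$\psi(x)=\tfrac12\log(1+\nu^2e^{2x})-\log(1+\nu^2e^x)+\tfrac12\log(1+\nu^2).$$
Substitution shows that $|f(\lambda_0e^{-x})g(\mu_0e^y)|=m_0e^{\psi(x)+\psi(y)}$. By Lemma 3.1(ii),
$$m(\nu^3e^c,\nu)=m_0e^{\Psi(c)},\qquad\text{where }\ \Psi(c)=\min_{x+y=c}\big(\psi(x)+\psi(y)\big).$$
Here $\psi(0)=\Psi(0)=0$. Take $X=\lambda_0\hat W^{-1}$ and $Y=\hat T/\mu_0$, so that $XY$ has the eigenvalues $t_j/\nu^3$. In the notation of Lemma 3.2, we must show that
$$\sum_j\Psi(c_j)\le\sum_j\psi(x_j)+\sum_j\psi(y_j).\tag{3.6}$$
The function $\psi$ is neither convex nor concave, and we decompose it according to the levels of $\psi'$.

With $w=\nu e^x$,
$$\psi'(x)=\frac1{1+\nu w}-\frac1{1+w^2}=\frac{w(w-\nu)}{(1+w^2)(1+\nu w)}.$$
This derivative is bounded, has the sign of $x$, and tends to $0$ as $x\to\infty$. Let $h_*$ be its maximum. For $0<h\le h_*$, the equation $\psi'=h$ is a cubic in $w$ whose roots have product $-1/\nu$. The cubic thus has at most two positive roots, and $\psi'(x)=h$ has exactly two solutions $0<l(h)\le u(h)$, counted with multiplicity. If $h<h_*$, then $\psi'>h$ precisely on $(l(h),u(h))$, and $\psi''(u(h))<0$.

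The third root of the cubic is $-q$, where $q=\nu^{-3}e^{-l(h)-u(h)}$. It satisfies
$$h=\frac1{1-\nu q}-\frac1{1+q^2}.$$
Since $h>0$, we have $q<1/\nu$. The right-hand side increases strictly on $(0,1/\nu)$. Consequently $l(h)+u(h)$ decreases strictly with $h$.

The function $\Psi$ is Lipschitz. Suppose that $\Psi'(c)=h'>h>0$, and let $(x,y)$ be a minimizer for $\Psi(c)$. Varying $x$ or $y$ shows that $\psi'(x)=\psi'(y)=h'$. The case $x=y=u(h')>l(h')$ violates the second-order condition for a minimum. Therefore
$$2l(h)<2l(h')\le c\le l(h')+u(h')<l(h)+u(h).$$
Write $L(h)=u(h)-l(h)$. Integrating over the level sets of $\psi'$ and $\Psi'$ now gives
$$\psi(x_+)=\int_0^{h_*}\chi_{L(h)}(x-l(h))\,dh,\qquad \Psi(c_+)\le\int_0^{h_*}\chi_{L(h)}(c-2l(h))\,dh.$$
Apply Lemma 3.2 to $e^{-l(h)}X$ and $e^{-l(h)}Y$, and integrate in $h$. This proves (3.6) with every argument replaced by its positive part.

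Replacing $\nu$ by $1/\nu$ turns $\psi(x)$ and $\Psi(c)$ into $\psi(-x)$ and $\Psi(-c)$. So the same inequality for $1/\nu$, $X^{-1}$ and $Y^{-1}$ proves (3.6) with every argument $x$ replaced by $\min\{x,0\}$. The sum of the two inequalities is (3.6). □

**Corollary 3.2** *Every admissible triple satisfies $\rho(H)\ge\prod_jm(t_j,\nu)^{1/n}$. If $H_1,\dots,H_k$ belong to arbitrary, possibly different, admissible triples, then*
$$\rho(H_k\cdots H_1)^{1/k}\ge\prod_{j=1}^n\Big(\frac{t_j}{1+t_j^2}\Big)^{1/n}.$$

*Proof* Use $\rho(B)\ge|\det B|^{1/n}$, Theorem 3.3 and $m(t,\nu)\ge m(t,t^3)=t/(1+t^2)$. □

This bound can be weak when $\nu$ is far from $1$. For systems of order two, the argument of $\det(I-H)$ supplies the missing information.

Let $\gamma=(1+\sqrt5)/2$ and $\kappa_0=(\gamma+\sqrt\gamma)^2\approx8.35$. For $\kappa\ge1$, formula (2.3) reads
$$m(\kappa,1)=\begin{cases}\dfrac{1+\kappa}{(1+\sqrt\kappa)^2},&1\le\kappa\le\kappa_0,\\[3mm] \dfrac{\kappa-1}{\sqrt{2(1+\kappa^2)}},&\kappa\ge\kappa_0.\end{cases}\tag{3.7}$$

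**Theorem 3.4** *Let $n=2$ and $\theta_j=\arctan t_j$. Every admissible triple satisfies*
$$\rho(H)\ge\sin\frac{\theta_2-\theta_1}2.$$
*If moreover $t_1t_2=1$, then $\rho(H)\ge m(t_2,1)$.*

*Proof* We may assume $\rho:=\rho(H)<1$ and, by continuity, $t_1>0$. Put
$$\omega=\frac{\theta_2-\theta_1}2,\qquad \delta=\frac{\theta_1+\theta_2}2-\phi,\qquad D=\det H,$$
$$Q=\tfrac12\big(|D|+\mathrm{Re}(e^{-2\mathrm i\delta}D)\big)+\sin^2\delta.$$
Note that $|\delta|<\pi/2$ and $Q\ge\sin^2\delta$.

*Step 1: $\rho^2\ge Q$.* Let $\zeta_1,\zeta_2$ be the eigenvalues of $H$, and let $\eta_j=\arg(1-\zeta_j)\in(-\pi/2,\pi/2)$. By (2.1), $\det(I-H)$ is a positive multiple of $(1-\mathrm i\nu)^2(1+\mathrm it_1)(1+\mathrm it_2)$. Hence $\eta_1+\eta_2=2\delta$.

We have $e^{-\mathrm i\eta_j}\zeta_j=a_j-\mathrm i\sin\eta_j$ with real $a_j$. The bound $|\zeta_j|\le\rho$ means that $a_j^2+1-\rho^2\le\cos^2\eta_j$. By the Cauchy–Schwarz inequality, $a_1a_2+1-\rho^2\le\cos\eta_1\cos\eta_2$. Thus
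$$\mathrm{Re}(e^{-2\mathrm i\delta}D)=a_1a_2-\sin\eta_1\sin\eta_2\le\rho^2-1+\cos2\delta=\rho^2-2\sin^2\delta.$$
Together with $|D|\le\rho^2$, this gives $Q\le\rho^2$.

*Step 2: $Q\ge\sin^2\omega$.* Let $\lambda_1\le\lambda_2$ and $\mu_1\le\mu_2$ be the eigenvalues of $\hat W$ and $\hat T$. The numbers $t_1'=\mu_1/\lambda_2$ and $t_2'=\mu_2/\lambda_1$ satisfy
$$t_1'\le t_1\le t_2\le t_2',\qquad t_1't_2'=t_1t_2.$$
By (2.2), $D=z_1z_2$ with $z_1=z(t_1',\lambda_2)$ and $z_2=z(t_2',\lambda_1)$. Put $\theta_j'=\arctan t_j'$. Then $\arg(1-z_j)=\theta'_j-\phi$ by (3.1). Hence $e^{-\mathrm i(\theta_j-\phi)}z_j=X_j-\mathrm iY_j$ with real $X_j$ and
$$Y_j=\sin(\theta_j-\phi)+|1-z_j|\sin(\theta_j'-\theta_j).$$
In these variables
$$Q=\tfrac12\Big(\sqrt{(X_1^2+Y_1^2)(X_2^2+Y_2^2)}+X_1X_2-Y_1Y_2\Big)+\sin^2\delta\ \ge\ -Y_1Y_2+\sin^2\delta.\tag{3.8}$$
If $|\delta|\le\omega$, then $Y_1\le\sin(\delta-\omega)\le0\le\sin(\delta+\omega)\le Y_2$, and so $-Y_1Y_2\ge\sin^2\omega-\sin^2\delta$. If $|\delta|>\omega$, we use $Q\ge\sin^2\delta$. This proves the first assertion.

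*Step 3: the case $t_1t_2=1$.* Put $\kappa=t_2'$, so that $t_1'=1/\kappa$. Since $m(\kappa,1)\ge m(t_2,1)$, it suffices to prove $Q\ge m(\kappa,1)^2$.

Now $\theta_1'+\theta_2'=\theta_1+\theta_2=\pi/2$. We may therefore replace $\theta_j$ by $\theta_j'$ in Step 2 without changing $\delta$ or $Q$, and we do so from here on. Step 2 then gives $Q\ge\sin^2(\theta_2'-\pi/4)$, which settles the case $\kappa\ge\kappa_0$.

Let $\kappa<\kappa_0$. Write $\kappa=e^{2u}$ and $\nu=e^{2v}$, and put $C=\cosh u$, $N=\cosh v$, $S=\sinh v$. Then
$$C<\gamma,\qquad m(\kappa,1)=\frac C{1+C}<\frac1\gamma,\qquad e^{-\mathrm i\delta}=\frac{N+\mathrm iS}{\sqrt{N^2+S^2}}.$$
If $N\ge\gamma$, then $Q\ge\sin^2\delta=(N^2-1)/(2N^2-1)\ge\gamma^{-2}$, as required. So assume $N<\gamma$.

Regard $z_j$ as a function of its parameter $s_j\ge2\sqrt{\nu t_j'}$ in (3.1). Then $Y_j$ is constant, and $X_j=\cos(\theta_j'-\phi)-|1-z_j|$ increases with $s_j$. By (3.8), both $\partial Q/\partial X_1$ and $\partial Q/\partial X_2$ are positive multiples of
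$$F=X_1/|z_1|+X_2/|z_2|,$$
and $F$ is nondecreasing in each $X_j$. At the corner $s_j=2\sqrt{\nu t_j'}$ $(j=1,2)$ we have, with $c_\pm=\cosh(v\pm u)$,
$$z_1=\frac{1+\mathrm i\sinh(v+u)}{1+c_-},\qquad z_2=\frac{1+\mathrm i\sinh(v-u)}{1+c_+}.$$
Using $c_++c_-=2CN$ and $c_+c_-=C^2+N^2-1$, we find there
$$\sqrt{\cosh2u\cosh2v}\;F=\frac{1+c_--c_+^2}{c_+}+\frac{1+c_+-c_-^2}{c_-}=\frac{2(1+CN-C^2)(1+CN-N^2)}{c_+c_-}.$$
This is positive because $1\le C,N<\gamma$. Hence $F>0$ for all admissible $s_1,s_2$, and $Q$ is smallest at the corner.

At the corner, $e^{-2\mathrm i\delta}z_1z_2=w^2$ with $w=e^{-\mathrm i\delta}(C+\mathrm iS)/(C+N)$. Since $\mathrm{Im}\,w=-\sin\delta$, the corner value of $Q$ is
$$(\mathrm{Re}\,w)^2+\sin^2\delta=|w|^2=\frac{C^2+N^2-1}{(C+N)^2}.$$
Its derivative in $N$ is $2(1+CN-C^2)/(C+N)^3$, which is positive for $N\ge1$. Therefore $Q\ge C^2/(1+C)^2$. □

**Corollary 3.3** *Let $\kappa\ge1$. With the supremum taken over pairs of all orders and the infimum over all admissible triples,*
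$$\sup_{\kappa^{-1}W\preceq T\preceq\kappa W}\ \inf_{P,\alpha,\beta}\ \rho(H)=m(\kappa,1),$$
*where $m(\kappa,1)$ is given by (3.7). The supremum is attained at $W=I$, $T=\mathrm{diag}(\kappa^{-1},\kappa)$. The PMHSS choice $\alpha=\beta=1$, $P=\frac{p(\kappa)}{1+\kappa}(W+T)$ gives $\rho(H)\le m(\kappa,1)$ on the whole class. Over all systems (1.1), the corresponding value is $\sqrt2/2$.*

*Proof* The lower bound is Theorem 3.4. For $\nu=1$ we have $p(1/\kappa)=p(\kappa)/\kappa$, so the upper bound is Theorem 3.2 with $t_\pm=\kappa^{\pm1}$. For the last statement, note that $m(\kappa,1)\to\sqrt2/2$ as $\kappa\to\infty$. On the other hand, $m(t,1)\le\sqrt2/2$ for all $t\ge0$, and Theorem 3.2 applies. □

## 4 Examples

The first two examples are the model problems of [12]. In them $K$ is the five-point Dirichlet Laplacian on the unit square with mesh size $h$. All numbers come from the formulas above; no iterations were run.

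*Example 4.1* Let $W=K+h^{-1}(3-\sqrt3)I$ and $T=K+h^{-1}(3+\sqrt3)I$. Then $\mathrm{sp}(W^{-1}T)\subset[1,2+\sqrt3]$. For $\nu=100/81$ we have
$$m(1,\nu)\approx0.5014,\qquad m(2+\sqrt3,\nu)\approx0.5017.$$
Thus Method 2.2 has $\rho(H)<0.502$ on every mesh.

The eigenvalue of $K$ with indices $(j,k)$ is at least $4(j^2+k^2)$. So only $O(h^{-3/2})=o(n)$ eigenvalues of $K$ lie below $h^{-3/2}$, and all the others give $t=1+O(h^{1/2})$. Corollary 3.2 now yields
$$\tfrac12-o(1)\le\inf_{P,\alpha,\beta}\rho(H)<0.502\qquad(h\to0).$$

For $P=W$, the matrix $H$ is normal and commutes with $A$. By Lemma 3.1, each step multiplies the Euclidean norm of the residual by at least $\alpha\beta/(\alpha^2+\beta^2)$. For $\alpha=1$ and $\beta=0.95$ this exceeds $0.499$, so a reduction by $10^{-6}$ takes at least 20 steps. The count of 15 listed for these parameters in [12, Table 1] is therefore incompatible with the iteration and stopping rule stated there.

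*Example 4.2* Let $W=K-\pi^2I$ and $T=10\pi I+0.02K$. As $h\to0$, we have $t_1\to0.02$ and $t_n\to10/\pi+0.04\approx3.2231$. For these limiting values, the best contraction factor with $\alpha=\beta$ is $m(0.02,1)\approx0.693$.

At $\nu=0.78$ the two values of $m$ are about $0.5991$ and $0.5988$, and $R$ lies between them. Hence $R\approx0.599$, reached with
$$\alpha\approx0.78,\qquad\beta=1,\qquad P\approx0.68\,W+0.42\,T.$$
The second parameter thus raises the optimal rate $-\log\|H\|$ by about 40 percent.

*Example 4.3* The norm in Theorem 3.1 cannot be replaced by the spectral radius. Let $W=I$ and $T=\mathrm{diag}(0,1)$, so that $R(0,1)\ge1/2$. Put $\alpha=1$, $c=\sqrt2-1$ and
$$P=P_0+\epsilon I,\qquad P_0=\begin{pmatrix}c&\sqrt c\\ \sqrt c&1\end{pmatrix}.$$
Let first $\beta\to\infty$ and then $\epsilon\downarrow0$. The matrix $H$ tends to $(P_0+I)^{-1}(P_0-\mathrm iT)$, whose eigenvalues solve
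$$(2+c)z^2-(1+c)(1-\mathrm i)z-\mathrm ic=0.$$
This equation has a double root of modulus $\sqrt2-1$. Hence some admissible triples have $\rho(H)<0.42$.

## 5 Conclusions

For every system (1.1), the best contraction factor of APMHSS in a conjugation-invariant norm is $R(t_1,t_n)$. A linear combination of $W$ and $T$ attains it, and no other positive definite $P$ does better. This answers the parameter question of [12] for that measure of convergence, with $P$ optimized as well. For the spectral radius, the second parameter does not improve the worst case on the classes $\kappa^{-1}W\preceq T\preceq\kappa W$, and the uniform PMHSS bound $\sqrt2/2$ is optimal for the whole APMHSS family.

The bounds count steps rather than work: $P=W$ needs one solve per step, whereas Method 2.2 generally needs two. They do not apply to Krylov or Anderson acceleration [1, 6], or to other splittings such as [9]. We have not determined the least spectral radius for a general individual pair. We also do not know whether, when $\alpha\ne\beta$ is allowed and $\kappa>1$, the supremum in Corollary 3.3 is attained in arbitrarily large orders.
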